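\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Provable Advantage of Clipping over All Linear Methods in Decentralized Optimization over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clipping has recently been combined with gradient tracking to stabilize decentralized optimization over directed graphs with unbounded gradient dissimilarity; however, it has been unclear whether a method without any such nonlinearity could do equally well. We show that none can, even for strongly convex quadratic objectives. Our lower bounds cover all linear gossip-based methods, with arbitrary time-varying coefficients, memory, message size, and local computation. Suppose that such a method reaches accuracy $\epsilon$ in $k$ rounds for condition number $\kappa$ and inverse spectral gap $\tau$, and that its error on slower directed networks is at most $M$. We prove that $k\ln(M/\epsilon)\geqslant\kappa\tau\ln^2(1/\epsilon)/64$, which is tight up to logarithmic factors. Hence every linear method with the optimal rate blows up by $\exp(\Omega(\sqrt\kappa))$ on a network that is only a constant factor slower than assumed. We also prove that a linear method that knows neither $\kappa$ nor $\tau$ can have round complexity $(\kappa^p\tau^q)^{1+o(1)}$ if and only if $\min\{p,q\}\geqslant1$ or $1/(2p)+1/q\leqslant1$. In contrast, an algorithm with logarithmically many local clipping steps needs neither parameter, never blows up more than polynomially, and takes $\tilde{\mathcal O}(\tau\sqrt\kappa)$ rounds. The obstruction disappears if the graph is undirected or the gradient dissimilarity is bounded.
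\end{abstract}

\section{Introduction}

In decentralized optimization, $N$ agents solve
\begin{equation}\label{Eq:P}
\min_{x\in\mathbb R^d}\;F(x)=\frac1N\sum_{i=1}^Nf_i(x),
\end{equation}
where agent $i$ knows only $f_i$ and communicates only with its neighbors. Links in wireless and sensor networks are often one-way, which has led to many algorithms for directed graphs, including Push-DIGing~\cite{nedic2017}, Push--Pull/AB~\cite{pu2021,xin2018}, and their accelerated versions~\cite{song2024}. For condition number $\kappa$ and a doubly stochastic mixing matrix with inverse spectral gap $\tau$, accelerated methods need about $\tau\sqrt\kappa$ communication rounds, and the matrix need not be symmetric~\cite{kovalev2021,li2024}.

These algorithms are \emph{linear}: they combine local gradients and mixed vectors with coefficients fixed before the run. The coefficients are computed from global constants that a single agent does not observe. It therefore matters what happens when these constants are wrong or unavailable.

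Bo and Wang~\cite{bo2026} recently introduced a nonlinearity into this setting by clipping each agent's estimate of the global gradient. They proved convergence over directed graphs under $(L_0,L_1)$-smoothness, allowing the gradient dissimilarity $\|\nabla f_i-\nabla F\|$ to be unbounded. In their experiments, unclipped tracking explodes while the clipped method stays stable. Their work leaves open whether clipping only repairs one particular recursion or achieves something that no linear method can.

Existing lower bounds do not settle this question. Those of~\cite{scaman2017,kovalev2021,liang2023} measure how fast information spreads, so they do not distinguish linear methods from nonlinear ones. Known impossibility results concern a specific saddle-point flow~\cite{gharesifard2014} or methods with a single state variable~\cite{qu2018,sundararajan2019}. Network-independent parameters are available without acceleration, through NIDS on undirected graphs~\cite{li2019} and dual ascent on directed graphs~\cite{pang2018}. In centralized optimization, acceleration is known to conflict with inexact gradients~\cite{devolder2014}, with ignorance of strong convexity~\cite{arjevani2016}, and with spectra that fill a disc~\cite{azizian2020}. In our problem, however, gradients are exact and Hessians are symmetric. Moreover, a general method is a polynomial in two noncommuting matrices, so it has no single iteration matrix whose spectrum could be examined.

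In this work, we show that directed communication and unbounded gradient dissimilarity together create an instability that no linear design can remove. It is present even when all gradients are Lipschitz. The contributions are as follows.
\begin{itemize}
\item We prove a trade-off between speed and stability for all linear methods (Theorem~\ref{Th:tradeoff}). Up to logarithmic factors, the number of rounds times the logarithm of the worst-case amplification is at least $\kappa\tau$. This is attained throughout the range from $\tau\sqrt\kappa$ to $\kappa\tau$ rounds. The amplification already occurs on directed rings.

\item We determine all exponents $(p,q)$ for which a linear method that knows neither $\kappa$ nor $\tau$ can have complexity $\kappa^p\tau^q$ (Theorem~\ref{Th:diagram}). Complexity $\kappa\tau$ is achievable, but any acceleration, meaning $p<1$, forces $q>2$.

\item We give an algorithm whose only nonlinear steps are local clippings and the choice of their thresholds, and which escapes both lower bounds (Theorem~\ref{Th:clip}). Its complexity is $\tilde{\mathcal O}(\tau\sqrt\kappa)$ without tuning. The best power of $\tau\sqrt\kappa$ that an untuned linear method can guarantee is the square.

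\item We derive both lower bounds from one integral inequality (Lemma~\ref{Lemma:integral}), which relates the errors of a method on different networks and objectives.
\end{itemize}

The inequality is in the spirit of the Poisson sensitivity integrals of feedback control~\cite{freudenberg1985}. Its proof restricts a polynomial to an analytic disc, a technique from pluripotential theory~\cite{larusson2005}. Our upper bounds use multi-round consensus~\cite{jakovetic2014}, Chebyshev polynomials, Smolyak's telescoping~\cite{smolyak1963}, and a logarithmic grid of parameter guesses~\cite{roulet2020}. They are proved for quadratic objectives, which suffices for tightness and for the separation. Other nonlinear mechanisms for avoiding tuning have been developed for undirected graphs~\cite{chen2026}.

Section~\ref{Sec:problem} defines the model. Section~\ref{Sec:algorithm} describes the clipped algorithm. Section~\ref{Sec:analysis} proves the three theorems, and Section~\ref{Sec:conclusion} discusses their scope. The appendices prove the auxiliary lemmas.

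Notations: Bold lowercase letters denote stacked vectors $\bs x=(x_1,\ldots,x_N)$, with norm $\|\bs x\|^2=\frac1N\sum_i\|x_i\|^2$ and the corresponding inner product. A vector in $\mathbb R^d$ is identified with the stack of its $N$ copies. An $N\times N$ matrix acts on the agent index, and $\bs J=\frac1N\bs1\bs1^\top$. We write $\nabla f(\bs x)=(\nabla f_1(x_1),\ldots,\nabla f_N(x_N))$. The Chebyshev polynomial of degree $n$ is $T_n$, and $\phi_\delta(u)=\frac{\delta}{\pi(\delta^2+u^2)}$ is the Poisson kernel. Throughout, $0<\epsilon\leqslant0.01$ and $\Lambda=\ln(1/\epsilon)$.

\section{Problem Formulation and Preliminaries}\label{Sec:problem}

A lower bound is stronger when the problem class is smaller, so we work with the following instances.

\begin{assumption}[Objectives]\label{Assum:f}
Each $f_i(x)=\frac12x^\top H_ix-b_i^\top x$ has $0\preceq H_i\preceq I$. The average Hessian satisfies $\bar H=\frac1N\sum_iH_i\succeq I/\kappa$, where $\kappa\geqslant1$.
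\end{assumption}

\begin{assumption}[Mixing matrix]\label{Assum:W}
The matrix $\bs W$ is nonnegative and doubly stochastic, but not necessarily symmetric. It satisfies $\|\bs W-\bs J\|_2\leqslant1-1/\tau$, where $\tau\geqslant1$.
\end{assumption}

Let $x^\star$ minimize $F$, and let $D=\max\{\|x^\star\|,\|\nabla f(x^\star)\|\}$, which we assume is positive. The \emph{error} of an output $\hat{\bs x}$ is $\|\hat{\bs x}-x^\star\|/D$. For a given method, $\Err(\kappa,\tau)$ is the supremum of the error over all $N$, all $d$, and all instances satisfying Assumptions~\ref{Assum:f} and~\ref{Assum:W}. We set $\Err(\kappa,\infty)=\sup_\tau\Err(\kappa,\tau)$.

\begin{definition}[Linear method]\label{Def:linear}
A $k$-round linear method keeps a list of stacked vectors, initially containing only $\bs0$. It may append, any finite number of times,
\begin{enumerate}
\item a real linear combination of vectors in the list;
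\item $\nabla f(\bs x)$, or $(\operatorname{prox}_{\gamma f_i}(x_i))_{i=1}^N$ with $\gamma>0$, for a vector $\bs x$ in the list.
\end{enumerate}
In each of at most $k$ communication rounds, it appends $\bs W\bs x$ for every $\bs x$ then in the list. It outputs one vector from the list. The sequence of operations and all coefficients are fixed in advance. They may depend on design values of $\kappa$, $\tau$, and $\epsilon$, but not on the instance.
\end{definition}

This definition covers gradient tracking, NIDS, and Push--Pull with both matrices equal to $\bs W$. It allows arbitrary stepsize schedules, momentum, local steps, inner consensus loops, and scheduled restarts. It also covers push-sum methods, since their weights remain equal to one under Assumption~\ref{Assum:W}.

\begin{definition}[Tuning-free scheme]\label{Def:free}
Fix $\epsilon$. A tuning-free scheme consists of one $k$-round method for each $k$, chosen without knowledge of $\kappa$ and $\tau$. For $p,q>0$, it \emph{attains} $(p,q)$ if, for every $\eta>0$ and all sufficiently large $k$, its $k$-th method satisfies
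\[
\Err(\kappa,\tau)\leqslant\epsilon\qquad\text{whenever }\kappa^p\tau^q\leqslant k^{1-\eta}.
\]
\end{definition}

An ordinary iterative algorithm gives such a scheme by stopping after $k$ rounds. We next recall the classical results that we use.

\begin{lemma}[\cite{borwein1995,paulsen2002}]\label{Lemma:poly}
Let $Q$ be a polynomial of degree at most $n$.
\begin{enumerate}
\item (Markov) $\max_{[0,1]}|Q'|\leqslant2n^2\max_{[0,1]}|Q|$.
\item (Bernstein) $\max_{|z|\leqslant1}|Q'|\leqslant n\max_{|z|\leqslant1}|Q|$.
\item (Bernstein--Walsh) $|Q(z)|\leqslant\exp\big(n\operatorname{arccosh}(|z|+|z-1|)\big)\max_{[0,1]}|Q|$ for all $z\in\mathbb C$.
\item (von Neumann) $\|Q(A)\|_2\leqslant\max_{|z|\leqslant1}|Q|$ for every matrix $A$ with $\|A\|_2\leqslant1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{garnett2007}, Chapters I and II]\label{Lemma:hardy}
Let $\Phi$ be bounded and analytic on $\{\operatorname{Re}w>0\}$. Then $\Phi$ has nontangential boundary values $\Phi(\mathrm iu)$ for almost every $u$, and
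\[
\ln|\Phi(\delta)|\leqslant\int_{\mathbb R}\phi_\delta(u)\ln|\Phi(\mathrm iu)|\,du\qquad\text{for all }\delta>0.
\]
Moreover, the Poisson integral of a bounded measurable function converges nontangentially to that function almost everywhere.
\end{lemma}

\section{The Proposed Algorithm}\label{Sec:algorithm}

All our upper bounds use one linear building block. Call a real polynomial $Q$ \emph{admissible} if $Q(1)=1$ and $|Q|\leqslant1$ on $[0,1]$. Let $\bs H=\operatorname{diag}(H_1,\ldots,H_N)$ and $\bs b=-\nabla f(\bs0)$. Since $\bs b=\bs Hx^\star-\nabla f(x^\star)$, we have $\|\bs b\|\leqslant2D$. For an integer $m\geqslant1$, define
\begin{equation}\label{Eq:block}
\bs A_m=\bs W^m(\bs I-\bs H)\bs W^m,\qquad
\tilde Q(z)=\frac{1-Q(z)}{1-z},\qquad
\bs X_m[Q]=\tilde Q(\bs A_m)\bs W^m\bs b.
\end{equation}
Because $\bs H\bs x=\nabla f(\bs x)-\nabla f(\bs0)$, Horner's rule computes $\bs X_m[Q]$ by a linear method. It takes at most $2m\deg Q$ rounds, with one vector sent per link in each round.

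If $\bs W^m$ is replaced by the exact average $\bs J$, the result is
\begin{equation}\label{Eq:exact}
\bar X[Q]=x^\star-Q(I-\bar H)x^\star.
\end{equation}
For example, $Q(z)=z^n$ gives $n$ steps of gradient descent. Acceleration comes from
\[
P_n(z)=\frac{T_n(z+n^{-2})}{T_n(1+n^{-2})}.
\]
This polynomial is admissible. Since $T_n(1+t)\geqslant1+n^2t$ for $t\geqslant0$, it satisfies
\begin{equation}\label{Eq:Pn}
|P_n(z)|\leqslant\tfrac12\qquad\text{for }0\leqslant z\leqslant1-n^{-2}.
\end{equation}

Algorithm~\ref{alg:1} adds up corrections from several levels. Each level doubles the number of optimization steps and halves the number of mixing rounds per step. Here and below, $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[htpb]
\caption{Clipped Multilevel Method}\label{alg:1}
Choose a budget $K=2^s$ and an accuracy $\epsilon$, and set $\lambda=\lceil C_0\ln(K/\epsilon)\rceil$;

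Set $Q_{-1}=1$ and $Q_j=Q_{j-1}\,(P_{2^j})^\lambda$ for $j=0,\ldots,s$;

Each agent $i$ starts from $x_i^{-1}=0$ and $c_i^{-1}=+\infty$;

\textbf{for} $j=0,1,\ldots,s$ \textbf{do}

\quad with $m_j=\lambda2^{s-j}$, the agents compute
\[
\bs z^j=\bs X_{m_j}[Q_{j-1}],\qquad \bs d^j=\bs X_{m_j}[Q_j]-\bs z^j,\qquad \bs y^j=\bs W^{m_j}\nabla f(\bs z^j);
\]
\quad each agent $i$ updates
\[
c_i^j=\min\big\{c_i^{j-1},\,2K^2\|y_i^j\|\big\},\qquad
x_i^j=x_i^{j-1}+\operatorname{clip}(d_i^j,c_i^j);
\]
\textbf{end for}

Output $\bs x^s$.
\end{algorithm}

The operator $\operatorname{clip}(d,c)$ projects $d$ onto the ball of radius $c$ centered at the origin. Since $\deg Q_j\leqslant2\lambda2^j$, the algorithm uses at most $9(s+1)\lambda^2K=\mathcal O(K\ln^3(K/\epsilon))$ rounds.

The vector $y_i^j$ is agent $i$'s estimate of the global gradient. Basing clipping on such an estimate, rather than on the local gradient, is the idea of~\cite{bo2026}. Here the estimate sets the threshold. Early levels mix thoroughly and are reliable, whereas late levels may explode. Once a reliable level has solved the problem, the threshold becomes so small that later levels cannot undo the result. No agent needs to know which levels were reliable.

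\section{Convergence Analysis and Lower Bounds}\label{Sec:analysis}

We first reduce an arbitrary linear method to a polynomial in two scalar variables. We then state the integral inequality and the estimates needed for the upper bounds. The three theorems follow from these results.

\subsection{Matrix Formulation of the Hard Instances}

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $e_1=(1,0)^\top$. Fix $\mu\in(0,1)$. An instance is specified by $\rho\in[0,\frac12]$, $\xi\in[0,1]$, an integer $N\geqslant3$, and an $N$-th root of unity $\zeta\neq1$. Define
\begin{equation}\label{Eq:hardf}
v_i=\begin{pmatrix}\sqrt\rho\\ \sqrt{1-\rho}\,\zeta^i\end{pmatrix},\qquad
H_i=\mu I+(1-\mu)v_iv_i^*,\qquad
f_i(x)=\tfrac12x^*H_ix-\operatorname{Re}(e_1^*x),
\end{equation}
and
\begin{equation}\label{Eq:hardW}
\bs W=\tfrac12\big(\bs I+\xi\bs S+(1-\xi)\bs J\big),\qquad(\bs S\bs x)_i=x_{i+1},
\end{equation}
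with indices taken modulo $N$. For $\xi=1$, this network is the \emph{directed ring}, in which each agent averages itself with one neighbor.

Every $f_i$ is $\mu$-strongly convex and $1$-smooth. Write $h(\rho)=\mu+(1-\mu)\rho$. Since $\sum_i\zeta^i=0$, we have $\bar H=\operatorname{diag}(h(\rho),h(1-\rho))$. Hence Assumption~\ref{Assum:f} holds with $\kappa=1/h(\rho)$.

Moreover, $\bs W-\bs J=\frac12(\bs I-\bs J)+\frac\xi2(\bs S-\bs J)$ has norm at most $(1+\xi)/2$. Using $1-e^{-x}\geqslant x/2$ on $[0,1]$, we obtain, for $t\geqslant4$,
\begin{equation}\label{Eq:xi}
\xi\leqslant e^{-4/t}\quad\Longrightarrow\quad\text{Assumption~\ref{Assum:W} holds with }\tau=t.
\end{equation}

These instances also satisfy the assumptions of~\cite{bo2026}. In particular, $\bs W$ has a positive diagonal, and $\|\nabla f_i(x)-\nabla F(x)\|\leqslant\|x\|\leqslant\kappa\|\nabla F(x)\|+\|x^\star\|$.

\begin{lemma}\label{Lemma:reduction}
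Fix $\mu$ and a $k$-round linear method. There exist a constant $\psi_0$ and a bivariate polynomial $\psi$ of total degree at most $k$ such that the error on every instance \eqref{Eq:hardf}--\eqref{Eq:hardW} is at least $|r(\xi\zeta,\rho)|$, where
\begin{equation}\label{Eq:r}
r(\omega,\rho)=1-h(\rho)\Big[\psi_0+\rho\,\psi\big(\omega,(1-\rho)(1-\omega)\big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Roots of unity other than $1$ are dense in the unit circle, and $r$ is continuous. Lemma~\ref{Lemma:reduction} and \eqref{Eq:xi} therefore give
\begin{equation}\label{Eq:rE}
|r(\omega,\rho)|\leqslant\Err\big(1/h(\rho),\,t\big)\qquad\text{for }t\geqslant4,\quad|\omega|\leqslant e^{-4/t},\quad0\leqslant\rho\leqslant\tfrac12.
\end{equation}

\subsection{Auxiliary Results}

The residual $r$ equals one at the negative value of $\rho$ where $h$ vanishes. This value lies just outside the interval $[0,\frac12]$, on which $r$ should be small. A fast method must therefore make $r$ change rapidly in $\rho$. However, $\rho$ enters $\psi$ only through a product with $1-\omega$, and on directed networks $\omega$ fills a disc. The next lemma quantifies the resulting conflict.

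\begin{lemma}\label{Lemma:integral}
Let $r$ be as in \eqref{Eq:r}, and set
\[
\delta=\sqrt{\frac{2\mu}{1+\mu}},\qquad\rho_u=\frac{u^2}{2(1+u^2)}.
\]
Let $t:\mathbb R\to[4,\infty)$ be even and measurable. Let $G:\mathbb R\to(0,\infty)$ be measurable, with $\ln G$ bounded. If $|r(\omega,\rho_u)|\leqslant G(u)$ for all $u$ and all $|\omega|\leqslant e^{-4/t(u)}$, then
\begin{equation}\label{Eq:integral}
\int_{\mathbb R}\phi_\delta(u)\ln G(u)\,du\;\geqslant\;-4\delta k\int_{\mathbb R}\frac{\phi_1(u)}{t(u)}\,du-2\ln\frac{1+\delta}{1-\delta}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

For the upper bounds, we need to control the building block both when mixing is sufficient and when it is not.

\begin{lemma}\label{Lemma:perturb}
Let Assumptions~\ref{Assum:f} and~\ref{Assum:W} hold, and let $Q$ be admissible of degree at most $n$, where $n\geqslant1$. If $4n^2e^{-m/\tau}\leqslant1$, then
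\[
\|\bs X_m[Q]-\bar X[Q]\|\leqslant200\,n^6e^{-m/\tau}D.
\]
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}\label{Lemma:gap}
Under Assumptions~\ref{Assum:f} and~\ref{Assum:W}, every $m\geqslant1$ satisfies
\[
\|\bs A_m\|_2\leqslant1-\frac{\min\{1,m/\tau\}}{12\kappa}.
\]
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

Call a quantity \emph{negligible} if its norm is at most $(C\lambda K)^C2^{-\lambda}D$ for an absolute constant $C$ that does not depend on $C_0$. Summing $s+1$ negligible quantities, or multiplying one by $K^2$, gives a negligible quantity. For sufficiently large $C_0$, each negligible quantity below is at most $\epsilon D$.

\begin{lemma}\label{Lemma:levels}
Let Assumptions~\ref{Assum:f} and~\ref{Assum:W} hold with $\tau\leqslant K$. Run Algorithm~\ref{alg:1} with $Q_{-1}=1$ and any admissible $Q_0,\ldots,Q_s$ of degree at most $2\lambda K$. Put $\bar x^j=\bar X[Q_j]$, and define $j_*$ by $K/(2\tau)<2^{j_*}\leqslant K/\tau$.
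\begin{enumerate}
\item For $0\leqslant j\leqslant j_*$, both $\bs d^j-(\bar x^j-\bar x^{j-1})$ and $\bs y^j-\nabla F(\bar x^{j-1})$ are negligible.
\item For $j_*<j\leqslant s$, we have $\|\bs A_{m_j}\|_2\leqslant1-K/(12\kappa\tau2^j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\leqslant j_*$, we have $m_j/\tau\geqslant\lambda$. By Lemma~\ref{Lemma:perturb} with $n=2\lambda K$, both $\bs z^j-\bar x^{j-1}$ and $\bs X_{m_j}[Q_j]-\bar x^j$ are negligible. This proves the claim about $\bs d^j$. By \eqref{Eq:exact}, $\|\bar x^{j-1}-x^\star\|\leqslant D$, so $\|\nabla f(\bar x^{j-1})\|\leqslant2D$. Therefore,
\[
\|\bs y^j-\nabla F(\bar x^{j-1})\|\leqslant\|\bs z^j-\bar x^{j-1}\|+2e^{-\lambda}D,
\]
which is negligible. For $j>j_*$, we have $2^{s-j}<\tau$, so $\min\{1,m_j/\tau\}\geqslant2^{s-j}/\tau$. The second claim now follows from Lemma~\ref{Lemma:gap}.
\end{proof}

\subsection{Main Results}

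Our first theorem applies even to methods designed with knowledge of $\kappa$, $\tau$, and $\epsilon$.

\begin{theorem}[Speed versus stability]\label{Th:tradeoff}
Let $\kappa\geqslant32$, $\tau\geqslant4$, and $k\geqslant1$.
\begin{enumerate}
\item Suppose that a $k$-round linear method satisfies $\Err(\kappa,\tau)\leqslant\epsilon$, and put $\tau'=46k/(\sqrt\kappa\,\Lambda)$. Then $\tau'>\tau$, and $M=\Err(\kappa,\tau')$ satisfies
\begin{equation}\label{Eq:tradeoff}
k\,\ln\frac M\epsilon\;\geqslant\;\frac{\kappa\tau\Lambda^2}{64}.
\end{equation}
The inequality also holds when $M$ is the worst-case error over directed rings under Assumption~\ref{Assum:f}. Both statements remain true when all instances are restricted to $d=4$ and to $(1/\kappa)$-strongly convex $f_i$.
\item Conversely, for every integer $a\in[2,\sqrt\kappa]$, there is a linear method with $\Err(\kappa,\tau)\leqslant\epsilon$,
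\[
k=\mathcal O\Big(\frac{\kappa\tau\Lambda}{a}\ln\frac\kappa\epsilon\Big),\qquad\text{and}\qquad\Err(\kappa,\infty)\leqslant e^{\mathcal O(a\Lambda+\ln\kappa)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Take $\mu=1/\kappa$. Then $\delta^2\leqslant2/\kappa\leqslant1/16$, so
\[
2\ln\frac{1+\delta}{1-\delta}\leqslant2\ln\frac53\leqslant\frac\Lambda4.
\]
Set $\tau''=\max\{\tau,\tau'\}$ and $\Delta=\tau\Lambda/(24k\delta)$. Let $M_0$ be the larger of $\epsilon$ and the maximum of $|r(\omega,\rho)|$ over $|\omega|\leqslant e^{-4/\tau''}$ and $0\leqslant\rho\leqslant\frac12$. Since $1/h(\rho)\leqslant\kappa$, inequality \eqref{Eq:rE} shows that Lemma~\ref{Lemma:integral} applies with
\[
\big(t(u),G(u)\big)=\begin{cases}(\tau,\epsilon),&|u|\leqslant\Delta,\\(\tau'',M_0),&|u|>\Delta.\end{cases}
\]
Using $\phi_1\leqslant1/\pi$ and $\tau''\geqslant32k\delta/\Lambda$, we get
\[
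4\delta k\int_{\mathbb R}\frac{\phi_1(u)}{t(u)}\,du\leqslant4\delta k\Big(\frac{2\Delta}{\pi\tau}+\frac1{\tau''}\Big)\leqslant\frac{\Lambda}{3\pi}+\frac\Lambda8\leqslant\frac\Lambda4.
\]
Let $\nu=\int_{|u|>\Delta}\phi_\delta(u)\,du$, so that $0<\nu\leqslant2\delta/(\pi\Delta)$. Then \eqref{Eq:integral} gives $-(1-\nu)\Lambda+\nu\ln M_0\geqslant-\Lambda/2$. Rearranging yields
\[
\ln\frac{M_0}\epsilon\geqslant\frac{\Lambda}{2\nu}\geqslant\frac{\pi\Lambda\Delta}{4\delta}=\frac{\pi\tau\Lambda^2}{96k\delta^2}\geqslant\frac{\kappa\tau\Lambda^2}{64k}.
\]
In particular, $M_0>\epsilon$. By \eqref{Eq:rE}, this is impossible if $\tau''=\tau$. Hence $\tau''=\tau'>\tau$ and $M_0\leqslant\Err(\kappa,\tau')$, which proves \eqref{Eq:tradeoff}.

By the maximum modulus principle in $\omega$, the maximum of $|r(\omega,\rho)|$ over $|\omega|=1$ and $0\leqslant\rho\leqslant\frac12$ is also at least $M_0$. Lemma~\ref{Lemma:reduction} with $\xi=1$ and the density of roots of unity give the statement for directed rings. The argument used only the instances \eqref{Eq:hardf}--\eqref{Eq:hardW}, which have $d=4$ and $(1/\kappa)$-strongly convex $f_i$.

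\emph{Part 2.} Let $l=\lceil2\kappa/a^2\rceil$, $\lambda'=\lceil\log_2(2/\epsilon)\rceil$, and $Q(z)=P_a(z^l)^{\lambda'}$. This polynomial is admissible, and its degree is $n=la\lambda'\leqslant3\kappa\lambda'/a$. For $0\leqslant z\leqslant1-1/\kappa$, we have $z^l\leqslant e^{-2/a^2}\leqslant1-a^{-2}$. Thus $|Q(z)|\leqslant\epsilon/2$ by \eqref{Eq:Pn}.

Output $\bs X_m[Q]$ with $m=\lceil\tau\ln(400n^6/\epsilon)\rceil$. This takes at most $2nm$ rounds, which is the claimed bound on $k$. By \eqref{Eq:exact} and Lemma~\ref{Lemma:perturb}, $\Err(\kappa,\tau)\leqslant\epsilon$.

For $|z|\leqslant5/4$, we have $|T_a(z)|\leqslant(|z|+\sqrt{|z|^2+1})^a\leqslant3^a$. Hence $|Q|\leqslant3^{a\lambda'}$ on the unit disc. As $\tilde Q$ is a difference quotient of $Q$, Bernstein's inequality gives $|\tilde Q|\leqslant n3^{a\lambda'}$ there. On every network, $\|\bs A_m\|_2\leqslant1$. Von Neumann's inequality then gives $\Err(\kappa,\infty)\leqslant1+2n3^{a\lambda'}$.
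\end{proof}

\begin{remark}
The inequality $\tau'>\tau$ recovers the usual bound $k=\Omega(\tau\sqrt\kappa\,\Lambda)$. If a linear method matches it, say with $k\leqslant C\tau\sqrt\kappa\,\Lambda$, then \eqref{Eq:tradeoff} gives
\[
\Err(\kappa,\,46C\tau)\geqslant(1/\epsilon)^{\sqrt\kappa/(64C)-1}.
\]
Thus misjudging the spectral gap by a constant factor causes an error that is exponential in $\sqrt\kappa$.
\end{remark}

The next theorem makes no stability requirement. A scheme may behave arbitrarily on instances that it does not yet claim to solve.

\begin{theorem}[Complexity without tuning]\label{Th:diagram}
A tuning-free scheme of linear methods attaining $(p,q)$ exists if and only if
\begin{equation}\label{Eq:diagram}
\min\{p,q\}\geqslant1\qquad\text{or}\qquad\frac1{2p}+\frac1q\leqslant1.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that $(p,q)$ is attained. For $\kappa=32$, Theorem~\ref{Th:tradeoff} shows that $\Err(32,\tau)\leqslant\epsilon$ requires $\tau=\mathcal O(k)$. Hence $q\geqslant1$. It remains to exclude the case where $p<1$ and $\frac1{2p}+\frac1q>1$.

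Increasing $q$ preserves attainability, and at $q=2p$ the sum equals $1/p>1$. We may therefore assume in addition that $q>2p$. Choose $\eta>0$ with $(1-\eta)(\frac1{2p}+\frac1q)>1$. For large $k$, put
\[
Z=k^{1-\eta},\qquad\mu=(4^q/Z)^{1/p},\qquad t(u)=\big(Z\,h(\rho_u)^p\big)^{1/q}.
\]
Since $h(\rho_u)\geqslant\mu$, we have $t(u)\geqslant4$. Also, $h(\rho_u)^{-p}t(u)^q=Z$ for every $u$. By Definition~\ref{Def:free} and \eqref{Eq:rE}, Lemma~\ref{Lemma:integral} applies to the $k$-th method with $G\equiv\epsilon$.

Using $h(\rho)\geqslant\rho$, we obtain
\[
\int_{\mathbb R}\frac{\phi_1(u)}{t(u)}\,du\leqslant Z^{-1/q}\int_{\mathbb R}\rho_u^{-p/q}\phi_1(u)\,du.
\]
The last integral is finite because $2p/q<1$, and it does not depend on $k$. Moreover, $\delta\leqslant\sqrt{2\mu}=\mathcal O(Z^{-1/(2p)})$. Hence \eqref{Eq:integral} gives
\[
\Lambda\leqslant\mathcal O\Big(kZ^{-\frac1{2p}-\frac1q}\Big)+\mathcal O(\delta).
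\]
The right-hand side tends to zero as $k\to\infty$, a contradiction.

\emph{Sufficiency when $\frac1{2p}+\frac1q\leqslant1$.} For large $k$, set
\[
\lambda=\lceil C_0\ln(k/\epsilon)\rceil,\qquad Z=\frac{k}{8\lambda^2},\qquad n=\lceil Z^{1/(2p)}\rceil,\qquad m=\lambda\lceil Z^{1/q}\rceil.
\]
Output $\bs X_m[(P_n)^\lambda]$, which takes at most $2n\lambda m\leqslant k$ rounds. If $\kappa^p\tau^q\leqslant Z$, then $\kappa\leqslant n^2$ and $m/\tau\geqslant\lambda$. By \eqref{Eq:Pn} and Lemma~\ref{Lemma:perturb}, the error is at most $2^{-\lambda}+200k^6e^{-\lambda}\leqslant\epsilon$. Since $Z=k^{1-o(1)}$, the scheme attains $(p,q)$.

\emph{Sufficiency when $\min\{p,q\}\geqslant1$.} It suffices to attain $(1,1)$. Run Algorithm~\ref{alg:1} without clipping and with $Q_j(z)=z^{\lambda2^j}$ for $j\geqslant0$. This is a linear method with output $\sum_j\bs d^j$. The largest budget $K$ that fits in $k$ rounds is $k^{1-o(1)}$, so it is enough to show that the error is at most $\epsilon$ when $K\geqslant24\kappa\tau$.

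By Lemma~\ref{Lemma:levels}, $\sum_{j\leqslant j_*}\bs d^j-\bar x^{j_*}$ is negligible. Since $2^{j_*}\geqslant\kappa$, \eqref{Eq:exact} gives $\|\bar x^{j_*}-x^\star\|\leqslant e^{-\lambda}D$. For $j>j_*$, the second part of Lemma~\ref{Lemma:levels} gives
\[
\|\bs d^j\|=\Bigg\|\sum_{l=\lambda2^{j-1}}^{\lambda2^j-1}\bs A_{m_j}^l\bs W^{m_j}\bs b\Bigg\|
\leqslant2\lambda KD\exp\Big(-\frac{\lambda K}{24\kappa\tau}\Big)\leqslant2\lambda Ke^{-\lambda}D.
\]
Hence the output differs from $x^\star$ by a negligible quantity.
\end{proof}

\begin{remark}
Taking $(p,q)=(\alpha/2,\alpha)$ shows that complexity $(\tau\sqrt\kappa)^\alpha$ is attainable exactly when $\alpha\geqslant2$. The theorem also limits rates that do not involve $\kappa$. Suppose that a tuning-free linear scheme guarantees $\frac1N\sum_iF(\hat x_i)-F(x^\star)=\mathcal O(D^2(\tau/k)^\alpha)$ with $\alpha>0$. Its squared error is then $\mathcal O(\kappa(\tau/k)^\alpha)$, so it attains $(1/\alpha,1)$. This forces $\alpha\leqslant1$, whereas the accelerated rate has $\alpha=2$.
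\end{remark}

Finally, we show that clipping removes both limitations, and that it is not needed on undirected graphs.

\begin{theorem}[Advantage of clipping]\label{Th:clip}
Let Assumptions~\ref{Assum:f} and~\ref{Assum:W} hold.
\begin{enumerate}
\item The error of Algorithm~\ref{alg:1} is always at most $1+4(s+1)K^2$. It is at most $\epsilon$ whenever $K\geqslant7\tau\sqrt\kappa$. In particular, the algorithm gives a tuning-free scheme that attains $(\frac12,1)$.
\item If $\bs W$ is symmetric, the same statements hold without clipping, with the first bound replaced by $1+32(s+1)\lambda^2K^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Every step of agent $i$ has length at most $c_i^0=2K^2\|y_i^0\|$, and $\|\bs y^0\|\leqslant\|\bs b\|\leqslant2D$. This proves the first bound.

Now let $K\geqslant7\tau\sqrt\kappa$, and put $E_j=\|\bar x^j-x^\star\|$. Each ratio $Q_j/Q_{j-1}$ is admissible, so $E_j$ is nonincreasing by \eqref{Eq:exact}. Since $2^{j_*-1}>K/(4\tau)\geqslant\sqrt\kappa$, inequality \eqref{Eq:Pn} gives
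\begin{equation}\label{Eq:solved}
E_{j_*}\leqslant E_{j_*-1}\leqslant2^{-\lambda}D.
\end{equation}
Define the ideal threshold $\bar c^j=2K^2\min_{0\leqslant l\leqslant j}\|\nabla F(\bar x^{l-1})\|$. Strong convexity and $K^2\geqslant\kappa$ imply
\[
\bar c^j\geqslant2E_{j-1}\geqslant\|\bar x^j-\bar x^{j-1}\|.
\]
Thus clipping at $\bar c^j$ leaves $\bar x^j-\bar x^{j-1}$ unchanged. Clipping is $1$-Lipschitz in each of its two arguments, so
\[
\big\|\operatorname{clip}(d_i^j,c_i^j)-(\bar x^j-\bar x^{j-1})\big\|
\leqslant\big\|d_i^j-(\bar x^j-\bar x^{j-1})\big\|+2K^2\sum_{l=0}^j\big\|y_i^l-\nabla F(\bar x^{l-1})\big\|.
\]
Take the root mean square over $i$ and sum over $j\leqslant j_*$. By Lemma~\ref{Lemma:levels}, $\bs x^{j_*}-\bar x^{j_*}$ is negligible.

For $j>j_*$, we have $c_i^j\leqslant2K^2\|y_i^{j_*}\|$. Therefore,
\[
\|\bs x^j-\bs x^{j-1}\|\leqslant2K^2\Big(\|\bs y^{j_*}-\nabla F(\bar x^{j_*-1})\|+E_{j_*-1}\Big),
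\]
which is negligible by Lemma~\ref{Lemma:levels} and \eqref{Eq:solved}. Hence $\bs x^s-x^\star$ is negligible. Choosing the largest $K$ that fits in $k$ rounds gives a scheme attaining $(\frac12,1)$.

\emph{Part 2.} Now $\bs A_m$ is symmetric with spectrum in $[0,1]$. By Markov's inequality, $|\tilde Q_j|\leqslant8\lambda^2K^2$ on this interval. Thus $\|\bs d^j\|\leqslant32\lambda^2K^2D$, which gives the first bound.

Let $K\geqslant7\tau\sqrt\kappa$. By Lemma~\ref{Lemma:levels} and \eqref{Eq:solved}, $\sum_{j\leqslant j_*}\bs d^j-x^\star$ is negligible. For $j>j_*$, we have $K2^j>K^2/\tau\geqslant49\kappa\tau$. Lemma~\ref{Lemma:levels} then places the spectrum of $\bs A_{m_j}$ in $[0,1-4^{1-j}]$. On this interval, \eqref{Eq:Pn} gives $|Q_j|\leqslant|Q_{j-1}|\leqslant2^{-\lambda}$, and hence
\[
|\tilde Q_j(z)-\tilde Q_{j-1}(z)|=\frac{|Q_{j-1}(z)-Q_j(z)|}{1-z}\leqslant K^22^{-\lambda}.
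\]
So $\bs d^j$ is negligible for every $j>j_*$.
\end{proof}

\begin{remark}
Unbounded gradient dissimilarity is also essential. For quadratics, the dissimilarity is bounded exactly when all $H_i$ are equal. In that case, let each agent compute $\operatorname{prox}_{\gamma f_i}(0)=(\bar H+I/\gamma)^{-1}b_i$ and then mix for $k$ rounds. The error is at most $\kappa/\gamma+2\kappa e^{-k/\tau}$. With $\gamma=e^k$, this linear method is tuning-free, has error at most $3\kappa$ on every network, and needs only $\mathcal O(\tau\ln(\kappa/\epsilon))$ rounds. The lower bounds thus require both directed communication and unbounded dissimilarity, the combination considered in~\cite{bo2026}.
\end{remark}

\section{Conclusions}\label{Sec:conclusion}

We have shown that on directed graphs a linear method cannot be both accelerated and robust to a misjudged network, and we have determined the trade-off up to logarithmic factors. We have also found the exact complexity exponents available to linear methods without tuning. A few local clipping steps overcome both limitations, so nonlinearity yields a polynomial advantage that is caused by the direction of the links.

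The lower bounds extend to every problem class that contains the hard instances, including $(L_0,L_1)$-smooth objectives over unbalanced graphs. They concern methods with common coefficients that access the network through multiplication by $\bs W$, and they do not constrain routing over a known topology. The upper bounds assume quadratic objectives, doubly stochastic weights, and exact arithmetic. We have not shown that a single-loop clipped recursion can match Theorem~\ref{Th:clip}, or that its guarantee extends to generalized smooth objectives.

\section*{Appendix A: Proof of Lemma~\ref{Lemma:reduction}}

Put $\omega=\xi\zeta$ and define
\[
U=\operatorname{diag}(1,\zeta),\qquad v=(\sqrt\rho,\sqrt{1-\rho})^\top,\qquad\Pi=vv^\top,\qquad\Omega=\operatorname{diag}\Big(1,\frac{1+\omega}2\Big).
\]
For $z\in\mathbb C^2$, let $[z]$ be the stacked vector whose $i$-th block is $U^iz$. Then $\bs S[z]=[Uz]$ and $\bs J[z]=[\operatorname{diag}(1,0)z]$. Since $v_i=U^iv$ and $Ue_1=e_1$, we obtain
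\begin{align*}
\bs W[z]&=[\Omega z],\\
\nabla f([z])&=\big[(\mu I+(1-\mu)\Pi)z-e_1\big],\\
\big(\operatorname{prox}_{\gamma f_i}(U^iz)\big)_{i=1}^N&=\Big[\Big(\frac{I-\Pi}{1+\gamma\mu}+\frac{\Pi}{1+\gamma}\Big)(z+\gamma e_1)\Big].
\end{align*}
By induction over the operations, the output is $[\hat z]$, where $\hat z$ is a linear combination of products of $\Omega$ and $\Pi$ applied to $e_1$. Each product contains at most $k$ factors $\Omega$. The coefficients depend only on the method and on $\mu$.

A product without $\Pi$ contributes a constant to $e_1^\top\hat z$. Any other product contributes a multiple of
\[
e_1^\top\Omega^{n_0}\Pi\,\Omega^{n_1}\Pi\cdots\Omega^{n_l}\Pi\,\Omega^{n_{l+1}}e_1=\rho\prod_{j=1}^lv^\top\Omega^{n_j}v,\qquad\sum_jn_j\leqslant k.
\]
With $\beta=(1-\rho)(1-\omega)$, we have
\[
v^\top\Omega^nv=1-(1-\rho)\Big(1-\Big(\frac{1+\omega}2\Big)^n\Big)=1-\frac\beta2\sum_{j=0}^{n-1}\Big(\frac{1+\omega}2\Big)^j.
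\]
This is a polynomial in $(\omega,\beta)$ of total degree at most $n$. Hence $e_1^\top\hat z=\psi_0+\rho\,\psi(\omega,\beta)$ with $\deg\psi\leqslant k$.

Finally, $x^\star=e_1/h(\rho)$ and
\[
\|\nabla f_i(x^\star)\|=\frac{(1-\mu)\sqrt{\rho(1-\rho)}}{h(\rho)}\leqslant\|x^\star\|,
\]
so $D=1/h(\rho)$. The first coordinate of every agent's output is $e_1^\top\hat z$. The error is therefore at least $|1-h(\rho)e_1^\top\hat z|=|r(\omega,\rho)|$. \hfill$\square$

\section*{Appendix B: Proof of Lemma~\ref{Lemma:integral}}

We make $\omega$ and $\rho$ meromorphic functions of one variable $w$ in the right half-plane. Their boundary values will lie in the ranges covered by the hypothesis, while $h(\rho)$ will vanish at the interior point $w=\delta$.

\textbf{Step 1: The objective parameter.} Let
\[
\hat\rho(w)=\frac{w^2}{2(w^2-1)}.
\]
In the right half-plane, this function has one simple pole, at $w=1$, and it is bounded outside any neighborhood of that pole. On the boundary, $\hat\rho(\mathrm iu)=\rho_u$. By the choice of $\delta$, we have $\hat\rho(\delta)=-\mu/(1-\mu)$, so $h(\hat\rho(\delta))=0$.

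\textbf{Step 2: The network parameter.} Define
\[
V(w)=\exp\Big(-\frac1\pi\int_{\mathbb R}\frac{4}{t(u)}\,\frac{w}{w^2+u^2}\,du\Big),\qquad
\Gamma=4\int_{\mathbb R}\frac{\phi_1(u)}{t(u)}\,du>0.
\]
The function $V$ is analytic for $\operatorname{Re}w>0$, and $V(1)=e^{-\Gamma}$. Since $t$ is even and
\[
\frac w{w^2+u^2}=\frac12\Big(\frac1{w-\mathrm iu}+\frac1{w+\mathrm iu}\Big),
\]
the function $-\ln|V|$ is the Poisson integral of $4/t$. Thus $|V|\leqslant1$, and Lemma~\ref{Lemma:hardy} gives $|V(\mathrm iu)|=e^{-4/t(u)}$ for almost every $u$.

Put $w_0=\coth(\Gamma/2)>1$, and let
\[
B(w)=\frac{w_0-w}{w_0+w},\qquad\hat\omega(w)=\frac{V(w)}{B(w)}.
\]
We have $|B|\leqslant1$ in the half-plane and $|B|=1$ on its boundary. Hence $|\hat\omega(\mathrm iu)|=e^{-4/t(u)}$ almost everywhere. The choice of $w_0$ gives $B(1)=e^{-\Gamma}=V(1)$.

\textbf{Step 3: Cancelling the poles.} Let $\hat\beta=(1-\hat\rho)(1-\hat\omega)$. Then
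\[
B\hat\omega=V,\qquad B\hat\beta=(1-\hat\rho)(B-V).
\]
Both functions are bounded and analytic, because the zero of $B-V$ at $w=1$ cancels the pole of $\hat\rho$. As $\psi$ has total degree at most $k$, the function $B^k\psi(\hat\omega,\hat\beta)$ is a polynomial in $B$, $B\hat\omega$, and $B\hat\beta$. It is therefore bounded and analytic too.

The remaining factors $h(\hat\rho)$ and $\hat\rho$ in \eqref{Eq:r} contribute at most a double pole at $w=1$. Consequently,
\[
\Phi(w)=\Big(\frac{1-w}{1+w}\Big)^2B(w)^k\,r\big(\hat\omega(w),\hat\rho(w)\big)
\]
extends to a bounded analytic function on the right half-plane.

\textbf{Step 4: The integral.} For almost every $u$, the hypothesis gives $|\Phi(\mathrm iu)|=|r(\hat\omega(\mathrm iu),\rho_u)|\leqslant G(u)$. Since $\delta<1<w_0$, both $\hat\omega(\delta)$ and $\hat\rho(\delta)$ are finite, and $r$ equals one there. Lemma~\ref{Lemma:hardy} therefore yields
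\[
\int_{\mathbb R}\phi_\delta(u)\ln G(u)\,du\geqslant\ln|\Phi(\delta)|=-2\ln\frac{1+\delta}{1-\delta}-2k\operatorname{artanh}\frac\delta{w_0}.
\]
The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero. Hence
\[
2\operatorname{artanh}(\delta/w_0)\leqslant2\delta\operatorname{artanh}(1/w_0)=\delta\Gamma,
\]
which proves \eqref{Eq:integral}. \hfill$\square$

\section*{Appendix C: Proof of Lemma~\ref{Lemma:perturb}}

Put $\sigma=e^{-m/\tau}$ and $\bar{\bs A}=\bs J(\bs I-\bs H)\bs J$. The matrix $\bar{\bs A}$ is symmetric with spectrum in $[0,1]$, and $\bar X[Q]=\tilde Q(\bar{\bs A})\bs J\bs b$. Since $\|\bs W\|_2\leqslant1$ and $\bs W^m-\bs J=(\bs W-\bs J)^m$, we have
\[
\|\bs W^m-\bs J\|_2\leqslant\sigma,\qquad\|\bs A_m-\bar{\bs A}\|_2\leqslant2\sigma\leqslant\frac1{2n^2}.
\]

Markov's inequality gives $|\tilde Q|\leqslant2n^2$ on $[0,1]$. Let $\mathcal C$ be the curve of points at distance $n^{-2}$ from $[0,1]$. It has length at most $2+2\pi$ and encloses the spectra of both matrices. On $\mathcal C$, we have $|z|+|z-1|\leqslant1+2n^{-2}\leqslant\cosh(2/n)$. The Bernstein--Walsh inequality thus gives $|\tilde Q|\leqslant2e^2n^2$ on $\mathcal C$.

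The resolvents of $\bar{\bs A}$ and $\bs A_m$ have norms at most $n^2$ and $2n^2$ on $\mathcal C$, respectively. By the resolvent identity, they differ by at most $4n^4\sigma$. Cauchy's formula yields
\[
\|\tilde Q(\bs A_m)-\tilde Q(\bar{\bs A})\|_2\leqslant\frac{2+2\pi}{2\pi}\cdot2e^2n^2\cdot4n^4\sigma\leqslant80n^6\sigma.
\]
Therefore, $\|\bs X_m[Q]-\bar X[Q]\|\leqslant(80n^6+2n^2)\sigma\|\bs b\|\leqslant200n^6\sigma D$. \hfill$\square$

\section*{Appendix D: Proof of Lemma~\ref{Lemma:gap}}

Write $\bs x=\bar x+\bs x_\perp$ with $\bar x=\bs J\bs x$. Then $\bs z=\bs W^m\bs x=\bar x+\bs z_\perp$, where $\bs J\bs z_\perp=\bs0$ and $\|\bs z_\perp\|\leqslant e^{-m/\tau}\|\bs x_\perp\|$. By Assumption~\ref{Assum:f},
\[
\frac{\|\bar x\|^2}{\kappa}\leqslant\langle\bar x,\bs H\bar x\rangle\leqslant2\langle\bs z,\bs H\bs z\rangle+2\|\bs x_\perp\|^2.
\]
Hence $\|\bs x\|^2\leqslant3\kappa\big(\langle\bs z,\bs H\bs z\rangle+\|\bs x_\perp\|^2\big)$.

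Set $g=1-e^{-2m/\tau}$, so that $\frac12\min\{1,m/\tau\}\leqslant g\leqslant1$. Since $(\bs I-\bs H)^2\preceq\bs I-\bs H$, we obtain
\[
\|\bs A_m\bs x\|^2\leqslant\|\bs z\|^2-\langle\bs z,\bs H\bs z\rangle
\leqslant\|\bs x\|^2-g\big(\|\bs x_\perp\|^2+\langle\bs z,\bs H\bs z\rangle\big)
\leqslant\Big(1-\frac g{3\kappa}\Big)\|\bs x\|^2.
\]
Taking square roots gives $\|\bs A_m\|_2\leqslant1-g/(6\kappa)$, which proves the lemma. \hfill$\square$

\end{document}
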